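# The stochastic proximal point method for monotone operators: a majority threshold and sharp complexity exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random projection as the step length operator of the proximal point method produces an algorithm that solves the proximal subproblem on a random set of blocks only. We determine its worst-case mean-square complexity for strongly monotone operators of condition number $\kappa$, when each block is selected independently with probability $p$. For quadratic saddle-point problems the complexity is of the exact order $\kappa^2$ if $p<1/2$, $\kappa^{4/3}$ if $p=1/2$, and $\kappa^{6/5}$ if $1/2<p<1$. In the last range it is $\kappa^{4/3}$ for linearly coupled games with non-smooth separable terms, and $\kappa^2$ for general Lipschitz operators. The bounds do not depend on the dimension. The exponent $6/5$ persists for other permutation-invariant samplings. A determinantal sampling removes the step length restriction, but retains the threshold $1/2$.

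## 1 Introduction

The proximal point method [12, 16] finds a root of a maximal monotone operator $H$ with any constant step length. Valkonen [17] replaces this scalar by an operator, which need not be invertible. By taking a random projection, he derives stochastic coordinate methods from the same theory as the proximal point method itself.

That theory allows an arbitrary monotone $H$, but the stochastic examples in [17, Section 3] are minimisation problems. The direct combination of the two ingredients is

$$
0\in\tau\,\Pi_{S(i)}H(u^{i+1})+u^{i+1}-u^i,\qquad \Pi_S:=p^{-1}\sum_{j\in S}P_j. \tag{SPP}
$$

Here $P_1,\dots,P_m$ project onto blocks of variables, and the random set $S(i)$ contains each block with probability $p$. The selected blocks take a joint proximal step while the others stay fixed. In a game, a random coalition moves to a regularised equilibrium against the remaining players.

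How much of the stability of the proximal point method survives in (SPP)? The only general bound known to us treats the method as a perturbed forward step, and gives $O(\kappa^2\log(1/\epsilon))$ iterations. We show that with independent sampling and the best constant step length, the worst-case complexity is $\Theta(\kappa^\alpha\log(1/\epsilon))$ for the following $\alpha$.

| Problem class | $p<1/2$ | $p=1/2$ | $1/2<p<1$ |
|---|---|---|---|
| $\mathcal Q$: quadratic saddle-point problems; affine $H$ with scalar blocks | $2$ | $4/3$ | $6/5$ |
| $\mathcal G$: linearly coupled games with non-smooth separable terms | $2$ | between $4/3$ and $3/2$ | $4/3$ |
| $\mathcal M$: Lipschitz operators | $2$ | $2$ | $2$ |

Eight of the nine entries are sharp, and the central one we only bracket. In particular, no step length rule based on the Lipschitz factor alone is safe, however rarely a block is skipped.

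The explanation is that, for affine $H$, the mean of (SPP) follows a preconditioned proximal point method. The testing approach of [17] needs a self-adjoint preconditioner. Ours is self-adjoint only up to a certain order in $\tau$, and this order decides the exponent.

In Section 2 we state the main theorem and derive two basic identities. We prove the upper bounds in Section 3 and the lower bounds in Section 4. Section 5 treats other samplings.

For minimisation problems, (SPP) is a block descent method of a well-studied type [11, 14]. For non-symmetric problems, the analyses of randomised relaxation and best responses in [7, 10] assume diagonal dominance or a contraction property. The random sweeping of [3] uses random blocks of the full resolvent, whereas (SPP) uses the resolvent of a random block. Methods with extrapolation or correction steps [2, 4, 18] avoid the instability studied here, and can be faster; our subject is the uncorrected iteration. The closest result in spirit is the improvement from $\kappa^2$ to $\kappa^{3/2}$ obtained by alternating the updates of deterministic gradient descent–ascent [9].

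Two of our tools are borrowed. Lemma 2.5 is the self-energy expansion of the theory of random media, where the first non-local term is known to be cubic [1, 6]. The determinantal identity in Section 5.2 is that of [5, 13], where it is used for positive definite matrices.

## 2 The stochastic proximal point iteration

### 2.1 Notation and general setup

Let $U=U_1\times\dots\times U_m$ be a product of finite-dimensional real Hilbert spaces, with block projections $P_j$. We write

$$
P_S:=\sum_{j\in S}P_j,\qquad \|u\|_Z^2:=\langle Zu,u\rangle,\qquad [B]:=\sum_{j=1}^mP_jBP_j .
$$

The sets $S(i)$ are independent copies of a random set $S$. Unless stated otherwise, $S$ contains each index independently with probability $p\in(0,1)$. We put $v:=(1-p)/p$.

For $0<\gamma\le L$ and $\kappa:=L/\gamma$, we consider three classes. In each, the number and dimensions of the blocks are arbitrary.

- $\mathcal M$: $H$ is $\gamma$-strongly monotone and $L$-Lipschitz.
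- $\mathcal G$: $H(u)=\partial G(u)+Bu+b$, where $G(u)=\sum_jG_j(u_j)$ is convex, proper and lower semicontinuous, $B$ is linear and $\gamma$-strongly monotone, $\|B\|\le L$, and $[B]$ is self-adjoint.
- $\mathcal Q$: $H(u)=Bu+b$ with $B$ as in $\mathcal G$, and $[B^2]$ is also self-adjoint.

In each case $H$ has a unique root $\hat u$. By Minty's theorem on the range of $P_S$, (SPP) is uniquely solvable from any $u^0\in\operatorname{dom}H$.

**Example 2.1 (Games and saddle-point problems).** For scalar blocks, both self-adjointness conditions are void. In a game, $[B]$ consists of the Hessians of the players' quadratic costs in their own variables, so it is self-adjoint. Consider also the problem of [17],

$$
\min_x\max_y\ G(x)+J(x)+\langle Kx,y\rangle-F^*(y),
$$

with every block either primal or dual. It belongs to $\mathcal G$ if $G$ and $F^*$ are separable and $\gamma$-strongly convex, and $J$ is a convex quadratic. If all terms are quadratic, separable or not, then

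$$
B=\begin{pmatrix}Q_1&K^*\\-K&Q_2\end{pmatrix}
$$

with $Q_1,Q_2$ self-adjoint. The diagonal entries of $B^2$ are $Q_1^2-K^*K$ and $Q_2^2-KK^*$, so the problem belongs to $\mathcal Q$.

### 2.2 The main result

We measure convergence by the mean-square rate

$$
\rho(H,\tau):=\sup_{u^0}\ \limsup_{N\to\infty}\big(\mathbb E\|u^N-\hat u\|^2\big)^{1/N}.
$$

**Theorem 2.2.** *Let $\mathcal C$ be one of the three classes, and take $q$ from the following table.*

| | $p<1/2$ | $p=1/2$ | $p>1/2$ |
|---|---|---|---|
| $\mathcal Q$ | 2 | 4 | 6 |
| $\mathcal G$ | 2 | 3 in (i), 4 in (ii) | 4 |
| $\mathcal M$ | 2 | 2 | 2 |

*There are $c,C,\kappa_0>0$, depending only on $p$, with the following properties.*

*(i) If $(\tau L)^q\le c\,\tau\gamma$, then for every $H\in\mathcal C$ and $N\ge0$,*

$$
\mathbb E\|u^N-\hat u\|^2\le C\Big(1+\frac{\tau\gamma}{2}\Big)^{-N}\Big(\|u^0-\hat u\|^2+\tau^2\operatorname{dist}^2(0,H(u^0))\Big).
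$$

*(ii) If $(\tau L)^q\ge C\tau\gamma$ and $\kappa\ge\kappa_0$, then $\rho(H,\tau)>1$ for some linear $H\in\mathcal C$ on a space of dimension at most $12$.*

The exponents in the introduction are $\alpha=q/(q-1)$:

**Corollary 2.3.** *Let $\rho_{\mathcal C}:=\inf_{\tau>0}\sup_{H\in\mathcal C}\rho(H,\tau)$. As $\kappa\to\infty$,*

$$
1-\rho_{\mathcal C}=\Theta\big(\kappa^{-q/(q-1)}\big),
$$

*except for $\mathcal G$ with $p=1/2$, where $1-\rho_{\mathcal C}$ lies between constant multiples of $\kappa^{-3/2}$ and $\kappa^{-4/3}$.*

*Proof.* The condition in (i) reads $(\tau\gamma)^{q-1}\le c\kappa^{-q}$. Taking equality bounds $1-\rho_{\mathcal C}$ from below. By (ii), any useful step length satisfies $(\tau\gamma)^{q-1}<C\kappa^{-q}$. The upper bound then follows from

$$
\rho(\gamma I,\tau)=1-p+p(1+\tau\gamma/p)^{-2}\ge1-2\tau\gamma .\qquad\square
$$

### 2.3 Basic estimates

We translate so that $\hat u=0$, and set $\mu:=\tau\gamma$ and $\ell:=\tau L$. We study one step $u\mapsto u^+$, with expectations conditional on the past. With $\Pi:=\Pi_S$, the step reads

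$$
d:=u^+-u=-\Pi r^+,\qquad r^+\in\tau H(u^+).
$$

Since $d=P_Sd$ and $P_Sr^+=-pd$, we have

$$
\langle r^+,d\rangle=-p\|d\|^2. \tag{1}
$$

We abbreviate

$$
\Xi:=\Pi-I,\quad \bar u:=\mathbb Eu^+,\quad \bar d:=\mathbb Ed,\quad \delta^2:=\mathbb E\|d\|^2,\quad s^2:=\mathbb E\|u^+\|^2 .
$$

Then $\mathbb E\Xi=0$, $\|\Xi\|\le1/p$, and $\|u\|\le s+\delta$. The constant $C$ may change from line to line. It and the constants in $O(\cdot)$ depend only on $p$.

Some statements are needed in Section 5 for *exchangeable* samplings, whose law is invariant under permutations of the blocks. For these, constants may depend on the law, and we put

$$
p:=\mathbb P[1\in S],\qquad\theta:=\mathbb P[2\in S\mid1\in S],\qquad\beta:=\theta/p-1 .
$$

Independent sampling has $\theta=p$ and $\beta=0$. Both of the next lemmas hold for exchangeable samplings.

**Lemma 2.4.** *For every deterministic self-adjoint $Z$,*

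$$
\tfrac12\|u\|_Z^2-\tfrac12\mathbb E\|u^+\|_Z^2=\mathbb E\langle r^+,u^+\rangle+\tfrac12\mathbb E\|d\|^2_{2pI-Z}+\big\langle\mathbb E[\Xi r^+]-(Z-I)\bar d,\,u\big\rangle . \tag{2}
$$

*Proof.* Expanding the square gives

$$
\tfrac12\|u\|_Z^2-\tfrac12\|u^+\|_Z^2=-\langle d,u\rangle-\langle(Z-I)d,u\rangle-\tfrac12\|d\|_Z^2 .
$$

Here $-\langle d,u\rangle=\langle r^+,u\rangle+\langle\Xi r^+,u\rangle$, and (1) gives $\langle r^+,u\rangle=\langle r^+,u^+\rangle+p\|d\|^2$. It remains to take expectations. $\square$

For $Z$ near $I$, the middle term of (2) is about $(p-1/2)\delta^2$, which explains the threshold. We will choose the local metric $Z$ to make the last term small. The next lemma shows how far this is possible.

**Lemma 2.5 (Effective preconditioner).** *Let $\tau H=A$ be linear with $\|A\|\le\ell$, where $\ell$ is small enough. Let $\mathbb E^\perp$ subtract the mean from a random vector, and define*

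$$
\Sigma_k:=(-1)^k\,\mathbb E\big[\Xi A(\mathbb E^\perp\Pi A)^{k-1}\Xi\big],\qquad\Sigma:=\sum_{k\ge1}\Sigma_k,\qquad M:=(I+\Sigma)^{-1}.
$$

*Then $\|\Sigma_k\|\le\ell^k/p^{k+1}$, and*

$$
0=A\bar u+M(\bar u-u),\qquad\mathbb E[\Xi Au^+]=(M-I)\bar d. \tag{3}
$$

*Moreover, $\Sigma_1=-\beta A-p^{-1}(1-\theta)[A]$, and $\Sigma_2$ is a real linear combination of*

$$
A^2,\quad A[A],\quad[A]A,\quad[A^2],\quad[A]^2, \tag{4}
$$

*with coefficients depending only on the sampling. For independent sampling, with a real constant $v_3$,*

$$
\Sigma_1=-v[A],\qquad\Sigma_2=v[A^2]+v_3[A]^2. \tag{5}
$$

*Proof.* On square-integrable random vectors, $\mathbb E^\perp\Pi A$ has norm at most $\ell/p$. This bounds $\Sigma_k$.

Put $\tilde u:=u^+-\bar u$. Applying $\mathbb E^\perp$ to $u^++\Pi Au^+=u$ gives

$$
(I+\mathbb E^\perp\Pi A)\tilde u=-\Xi A\bar u .
$$

By the Neumann series, $\mathbb E[\Xi Au^+]=\mathbb E[\Xi A\tilde u]=\Sigma A\bar u$. The expectation of the step is therefore $\bar d=-(I+\Sigma)A\bar u$. Both identities in (3) follow.

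Write $\Xi=\sum_j\xi_jP_j$. Then $\mathbb E\xi_j^2=v$, and $\mathbb E[\xi_j\xi_k]=\beta$ for $j\ne k$. This gives $\Sigma_1$. Since $\mathbb E\Xi=0$, the leftmost $\mathbb E^\perp$ in $\Sigma_k$ can be omitted, so

$$
\Sigma_2=\sum_{j,k,l}\mathbb E[\xi_j(1+\xi_k)\xi_l]\,P_jAP_kAP_l .
$$

The coefficient depends only on which indices coincide. It is thus a linear combination of $1$, $\mathbf 1_{k=l}$, $\mathbf 1_{j=k}$, $\mathbf 1_{j=l}$ and $\mathbf 1_{j=k=l}$, which produce the operators (4). Under independence it equals $v\mathbf 1_{j=l}+\mathbb E[\xi_1^3]\mathbf 1_{j=k=l}$. $\square$

## 3 Convergence estimates

We now prove Theorem 2.2(i). Since $\mu\le\ell$, the assumption $\ell^q\le c\mu$ makes $\ell$ as small as we need.

In the two single-valued classes, $\|r^+\|\le\ell\|u^+\|$, so

$$
\delta\le\ell s/p,\qquad\|u\|\le2s. \tag{6}
$$

For these classes we find a self-adjoint $Z=I+O(\ell)$, independent of $u$, such that

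$$
\tfrac12\|u\|_Z^2-\tfrac12\mathbb E\|u^+\|_Z^2\ge\big(\tfrac34\mu-C\ell^q\big)s^2. \tag{7}
$$

For small $c$, the right-hand side is at least $\frac\mu2s^2\ge\frac\mu2\cdot\frac12\mathbb E\|u^+\|_Z^2$. Iteration then gives the claim.

### 3.1 Lipschitz operators

**Proposition 3.1.** *For $H\in\mathcal M$ and any exchangeable sampling, (7) holds with $Z=I$ and $q=2$.*

*Proof.* The vector $\mathbb E[\Xi r^+]=\tau\mathbb E[\Xi(H(u^+)-H(u))]$ has norm at most $\ell\delta/p$. Hence the right-hand side of (2) is at least $\mu s^2-\delta^2/2-\ell\delta\|u\|/p$. We conclude by (6). $\square$

### 3.2 Quadratic problems

**Proposition 3.2.** *For $H\in\mathcal Q$, (7) holds with $q=6$ if $p>1/2$, and with $q=4$ if $p=1/2$.*

The case $p<1/2$ is covered by Proposition 3.1.

*Proof.* Let $A:=\tau B$ and $Z:=(M+M^*)/2$. By (5) and the definition of $\mathcal Q$, both $\Sigma_1$ and $\Sigma_2$ are self-adjoint. Therefore

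$$
M-Z=\tfrac12M(\Sigma^*-\Sigma)M^*=O(\ell^3),\qquad Z=I+v[A]+O(\ell^2).
$$

By (3) and (6), the right-hand side of (2) is

$$
\mathbb E\langle Au^+,u^+\rangle+\tfrac12\mathbb E\|d\|^2_{2pI-Z}+O(\ell^3\delta s). \tag{8}
$$

If $p>1/2$, Young's inequality bounds this from below by

$$
\mu s^2+(p-\tfrac12-C\ell)\delta^2-C\ell^3\delta s\ \ge\ (\mu-C\ell^6)s^2 .
$$

Let then $p=1/2$, so that $v=1$ and $2pI-Z=-[A]+O(\ell^2)$. Put $h:=A\bar u$, which has norm at most $\ell s$. In mean square, $\tilde u=d-\bar d$ has norm at most $\delta$, and hence

$$
d=-\Pi h+O(\ell^2s),\qquad\tilde u=-\Xi h+O(\ell^2s).
$$

Consequently

$$
\mathbb E\langle A\tilde u,\tilde u\rangle=\|h\|_{[A]}^2+O(\ell^4s^2),\qquad
\tfrac12\mathbb E\|d\|^2_{2pI-Z}=-\|h\|^2_{[A]}+O(\ell^4s^2).
$$

Since $\mathbb E\langle Au^+,u^+\rangle=\langle A\bar u,\bar u\rangle+\mathbb E\langle A\tilde u,\tilde u\rangle$, these two terms cancel in (8), leaving $\langle A\bar u,\bar u\rangle+O(\ell^4s^2)$. Finally, $\langle A\bar u,\bar u\rangle\ge\mu(s^2-\delta^2)\ge\frac34\mu s^2$. $\square$

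**Remark 3.3 (Relaxation).** Suppose we move to $u+\lambda d$ for a fixed $\lambda\in(0,1]$. In (2), $2pI-Z$ becomes $2pI-\lambda Z$, and the right-hand side is multiplied by $\lambda$. The same proof gives the complexity $O(\kappa^{6/5})$ on $\mathcal Q$ for any $p$, provided $\lambda<2p$.

### 3.3 Non-smooth separable terms

Let $H\in\mathcal G$. Absorbing the constant term, we write $\tau H=\partial g+A$, where $A=\tau B$ and $g(u)=\sum_jg_j(u_j)$ with $g_j\ge g_j(0)=0$.

Along the iteration we carry a subgradient $z\in\partial g(u)$ and the residual $r:=z+Au$. The step determines $z_j^+$ for $j\in S$, and we keep $z_j^+:=z_j$ for $j\notin S$. Initially we choose $r$ of minimal norm. Define

$$
\Phi:=\tfrac12\|u\|_Z^2+\frac v{2p}\|r\|^2+\phi\,g(u),\qquad Z:=I+v[A],
$$

where $\phi:=2/p$ if $p<1/2$, and $\phi:=0$ otherwise.

Since $g(u)\le\langle z,u\rangle\le\langle r,u\rangle$, we have $\frac12\|u\|^2\le\Phi\le C(\|u\|^2+\|r\|^2)$. The next proposition therefore completes the proof of Theorem 2.2(i).

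**Proposition 3.4.** *Let $q=2,3,4$ for $p<1/2$, $p=1/2$, $p>1/2$, respectively. If $\ell^q\le c\mu$ with $c$ small enough, then $(1+\mu/2)\,\mathbb E\Phi^+\le\Phi$.*

*Proof.* Put $\Lambda:=\mathbb E\langle z^+-z,d\rangle$. We insert $r^+=z^++Au^+$ into (2) and estimate the terms separately.

*The subgradient terms.* The blocks outside $S$ cancel in

$$
\langle z^+,u^+\rangle+\langle\Xi z^+,u\rangle=\sum_{j\in S}\big(\langle z_j^+,u_j^+\rangle+v\langle z_j^+,u_j\rangle\big).
$$

Convexity gives $\langle z_j^+,u_j^+\rangle\ge g_j(u_j^+)\ge0$, and then

$$
\langle z_j^+,u_j\rangle\ge g_j(u_j^+)-\langle z_j^+,d_j\rangle\ge g_j(u_j)-\langle z_j^+-z_j,d_j\rangle .
$$

These terms thus contribute at least $(1-p)g(u)-v\Lambda$ to (2).

*The linear term.* The vector $w:=\operatorname{prox}_{g/p}(u-Au/p)-u$ does not depend on $S$. By separability,

$$
d=P_S\big(\operatorname{prox}_{g/p}(u-Au^+/p)-u\big).
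$$

Hence $e:=d-P_Sw$ satisfies $\|e\|\le\ell\|d\|/p$. Using $\mathbb E[\Xi AP_S]=pv[A]$ and $pw=\bar d-\mathbb Ee$, we get

$$
\mathbb E[\Xi Au^+]=\mathbb E[\Xi Ad]=v[A]\bar d+O(\ell^2\delta)=(Z-I)\bar d+O(\ell^2\delta).
$$

With $\|u\|\le s+\delta$, the identity (2) now yields

$$
\tfrac12\|u\|_Z^2-\tfrac12\mathbb E\|u^+\|_Z^2\ge\mu s^2+(1-p)g(u)-v\Lambda+(p-\tfrac12-C\ell)\delta^2-C\ell^2\delta s. \tag{9}
$$

*The residual.* Let $\zeta^2:=\mathbb E\|r^+\|^2$ and $\eta^2:=\mathbb E\|r^+-r\|^2$. We have $r^+-r=z^+-z+Ad$, where $z^+-z$ is supported on $S$. Since $P_Sr^+=-pd$,

$$
\|r\|^2-\zeta^2=\eta^2-2\mathbb E\langle r^+,r^+-r\rangle\ge\eta^2+2p\Lambda-2\ell\zeta\delta .
$$

Moreover $\sqrt p\,\|r\|=(\mathbb E\|P_Sr\|^2)^{1/2}\le p\delta+\eta$, so $\zeta\le C(\delta+\eta)$. For small $\ell$ it follows that

$$
\|r\|^2-\zeta^2\ge2p\Lambda+\ell\zeta^2-C\ell\delta^2. \tag{10}
$$

*The function values.* By (1) and convexity, $p\|d\|^2\le g(u)-g(u^+)+\ell\|u^+\|\|d\|$. Therefore

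$$
\tfrac2p\big(g(u)-\mathbb Eg(u^+)\big)\ge\delta^2-\ell^2s^2/p^2. \tag{11}
$$

Adding $v/(2p)$ times (10) to (9) eliminates $\Lambda$, and gives

$$
\Phi-\mathbb E\Phi^+\ge\mu s^2+\frac{v\ell}{2p}\zeta^2+X,
$$

where

$$
X:=(1-p)g(u)+\phi\big(g(u)-\mathbb Eg(u^+)\big)+(p-\tfrac12-C\ell)\delta^2-C\ell^2\delta s .
$$

We claim that $X\ge\ell\phi\,\mathbb Eg(u^+)-C\ell^qs^2$.

- If $p>1/2$, this is Young's inequality.
- If $p=1/2$, we use $\ell^2\delta s\le\ell\delta^2+\ell^3s^2$. By (11), $\delta^2\le4g(u)+4\ell^2s^2$, and the resulting term $C\ell g(u)$ is absorbed by $(1-p)g(u)$.
- If $p<1/2$, (11) makes the total coefficient of $\delta^2$ positive at the cost of $C\ell^2s^2$. It also gives $(1-p)g(u)\ge\ell\phi g(u)\ge\ell\phi\,\mathbb Eg(u^+)-C\ell^3s^2$.

As $C\ell^q\le\mu/2$ and $\ell\ge\mu$, we obtain $\Phi-\mathbb E\Phi^+\ge\frac\mu2\mathbb E\Phi^+$. $\square$

## 4 Examples of divergence

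We call a linear monotone $A$ *unstable* if (SPP) with $\tau H=A$ has $\rho>1$. For every small $\mu$, we construct an unstable $\mu$-strongly monotone $A$ with $\|A\|=O(\mu^{1/q})$.

Examples 4.1 and 4.3 allow any exchangeable sampling with

$$
\chi:=\mathbb P[1,2\in S\text{ and }3,4\notin S]>0 .
$$

This implies $0<\theta<1$. On unused blocks we set $A=\mu I$.

### 4.1 Growth of the second moment

**Example 4.1 (A rotation).** On $\mathbb R^2$ with scalar blocks, let

$$
A=p\begin{pmatrix}a&t\\-t&a\end{pmatrix},\qquad a:=\mu/p .
$$

For a large enough constant $C$, this operator is unstable in each of the following cases:

(a) $\theta<1/2$, $\mu$ is small, and $t=C\mu^{1/2}$;

(b) $\theta=1/2$, $\mu$ is small, and $t=C\mu^{1/4}$;

(c) $\mu\ge\mu_0>0$ and $t=C\mu$, where $C$ also depends on $\mu_0$.

*Proof of divergence.* Updating only the first coordinate replaces $u_1$ by $(u_1-tu_2)/(1+a)$. Updating only the second replaces $u_2$ by $(u_2+tu_1)/(1+a)$. Each of these events has probability $p(1-\theta)$, and the joint update has probability $p\theta$. The cross terms cancel, so $\mathbb E\|u^+\|^2=\rho(a,t)\|u\|^2$ with

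$$
\rho(a,t)=1-p+p(1-\theta)\frac{1+t^2}{(1+a)^2}+\frac{p\theta}{(1+a)^2+t^2}.
$$

The term containing $1-\theta$ proves (c). Cases (a) and (b) follow from

$$
(1+a)^2\rho(a,t)\ge\rho(0,t)=1+p(1-2\theta)t^2+\frac{p\theta t^4}{1+t^2}.\qquad\square
$$

### 4.2 Growth of the mean

In the remaining examples, the fast modes of $A$ give the effective preconditioner a small skew part. This turns a slow rotation into an outward spiral.

**Lemma 4.2.** *Let $A=A_\varepsilon$ be a polynomial in the cyclic shift $R$, either on $\mathbb R^m$ with blocks $\mathbb R$, or on $\mathbb C^m$ with blocks $\mathbb C\cong\mathbb R^2$. Suppose $\|A\|\to0$ as $\varepsilon\searrow0$. Let $e\in\mathbb C^m$ be a unit eigenvector of $R$ such that*

$$
Ae=(\mu+\mathrm i\omega)e,\qquad\omega>0,\qquad\mu=\omega^2/2,\qquad\operatorname{Im}(e^*\Sigma e)=2\omega+o(\omega).
$$

*Then for small $\varepsilon$, $\mathbb Eu^N$ grows exponentially for some $u^0$. In particular, $A$ is unstable.*

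*Proof.* The law of $\Pi$ is invariant under conjugation by $R$, so $\Sigma$ commutes with $R$. The eigenvalues of $R$ are simple, hence $\Sigma e=\sigma e$ with $\sigma=e^*\Sigma e=o(1)$.

By (3), $\mathbb Eu^N=T^Nu^0$ for $T:=(I+(I+\Sigma)A)^{-1}$. This operator has the eigenvalue $1/(1+\nu)$, where $\nu:=(1+\sigma)(\mu+\mathrm i\omega)$. Our assumptions give

$$
\nu=\mathrm i\omega+o(\omega),\qquad\operatorname{Re}\nu=-\tfrac32\omega^2+o(\omega^2).
$$

Therefore

$$
\operatorname{Re}\frac1{1+\nu}=1-\operatorname{Re}\nu+\operatorname{Re}(\nu^2)+O(\omega^3)=1+\tfrac12\omega^2+o(\omega^2)>1.\qquad\square
$$

In the next three examples, $\mu:=\omega^2/2$ and $\|A\|=O(\varepsilon)$.

**Example 4.3 (A saddle-point problem, $q=6$).** On $\mathbb R^{12}$ with scalar blocks, let

$$
D:=2(R-R^{-1})-(R^3-R^{-3}),\qquad A:=\mu I+\omega(R-R^{-1})+\varepsilon D,\qquad\omega:=\frac{6\chi\,\varepsilon^3}{(2+\beta)p^4}.
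$$

The matrix $A-\mu I$ is skew, and only couples indices of opposite parity. Thus $A$ is the operator of a saddle function $\frac\mu2\|x\|^2+\langle Kx,y\rangle-\frac\mu2\|y\|^2$ on $\mathbb R^6\times\mathbb R^6$. It is unstable for small $\varepsilon$, and $\|A\|=O(\mu^{1/6})$.

*Proof of divergence.* Take $e$ with $Re=\exp(\mathrm i\pi/6)\,e$. Then $(R-R^{-1})e=\mathrm ie$ and $(R^3-R^{-3})e=2\mathrm ie$. Hence $De=D^*e=0$ and $Ae=(\mu+\mathrm i\omega)e$.

Since $[A]=\mu I$ and $[A^2]$ is real and diagonal, Lemma 2.5 gives

$$
\operatorname{Im}(e^*\Sigma_1e)=-\beta\omega,\qquad\operatorname{Im}(e^*\Sigma_2e)=O(\omega^2).
$$

In $\Sigma_3$ we may replace $A$ by $\varepsilon D$, with an error $O(\varepsilon^5)$. Both operators $\mathbb E^\perp$ can then be omitted, because $\mathbb E\Xi=0$ and $\mathbb E[\Pi D\Xi]e=\beta De=0$. As $De=D^*e=0$, the outer factors $\Xi$ can be replaced by $\Pi$. Thus

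$$
e^*\Sigma_3e=-\varepsilon^3\,e^*\,\mathbb E[\Pi D\Pi D\Pi D\Pi]\,e+O(\varepsilon^5).
$$

Let $p_k:=\mathbb P[1,\dots,k\in S]$, so that $\chi=p_2-2p_3+p_4$. In a non-zero product $D_{ja}D_{ab}D_{bl}$, parity allows only the coincidences $j=b$ and $a=l$. For such indices,

$$
\mathbb P[j,a,b,l\in S]=p_4+(p_3-p_4)(\mathbf 1_{j=b}+\mathbf 1_{a=l})+\chi\mathbf 1_{j=b}\mathbf 1_{a=l}.
$$

Writing $D^{\circ3}$ for the entrywise cube, we obtain

$$
p^4\,\mathbb E[\Pi D\Pi D\Pi D\Pi]=p_4D^3+(p_3-p_4)\big([D^2]D+D[D^2]\big)-\chi D^{\circ3}.
$$

Only the last term survives between $e^*$ and $e$. Since $D^{\circ3}=8(R-R^{-1})-(R^3-R^{-3})$, we have $D^{\circ3}e=6\mathrm ie$. Altogether,

$$
\operatorname{Im}(e^*\Sigma e)=6\chi p^{-4}\varepsilon^3-\beta\omega+O(\varepsilon^4)=2\omega+o(\omega),
$$

and Lemma 4.2 applies. $\square$

For the last two examples, the sampling is independent and $A$ is a circulant matrix on $\mathbb C^3$ with eigenvalues $\alpha_0,\alpha_1,\alpha_2$. Such an $A$ is normal, so it is $\mu$-strongly monotone if every $\operatorname{Re}\alpha_j\ge\mu$. Moreover, $[A^k]$ is multiplication by $(\alpha_0^k+\alpha_1^k+\alpha_2^k)/3$. We take $e$ to be the Fourier vector belonging to $\alpha_0$.

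**Example 4.4 (A three-player game, $q=4$).** Let $\omega:=v\varepsilon^2/3$, and

$$
\alpha_0=\mu+\mathrm i\omega,\qquad\alpha_1=\mu+\varepsilon+\mathrm i\varepsilon,\qquad\alpha_2=\mu-\mathrm i\varepsilon-\mathrm i\omega .
$$

Then $[A]=\mu+\varepsilon/3$ is self-adjoint, $\|A\|=O(\mu^{1/4})$, and $A$ is unstable for small $\varepsilon$.

*Proof of divergence.* We have $[A^2]=(2\mathrm i-1)\varepsilon^2/3+O(\varepsilon^3)$. By (5), $\operatorname{Im}(e^*\Sigma e)=2\omega+O(\varepsilon^3)$, so Lemma 4.2 applies. $\square$

**Example 4.5 (Skew diagonal blocks, $q=2$).** Let $\omega:=v\varepsilon/6$, and

$$
\alpha_0=\mu+\mathrm i\omega,\qquad\alpha_1=\mu,\qquad\alpha_2=\mu-\mathrm i\varepsilon-\mathrm i\omega .
$$

Then $\|A\|=O(\mu^{1/2})$, and $A$ is unstable for small $\varepsilon$.

*Proof of divergence.* Now $[A]=\mu-\mathrm i\varepsilon/3$. By (5), $\operatorname{Im}(e^*\Sigma e)=2\omega+O(\varepsilon^2)$, so Lemma 4.2 applies. $\square$

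*Proof of Theorem 2.2(ii).* For $\mathcal M$ we use Example 4.5. For $\mathcal Q$ and $\mathcal G$ we use Example 4.1(a) or (b) if $p\le1/2$, and Examples 4.3 and 4.4, respectively, if $p>1/2$.

In each case there are $\mu_0,C_1>0$ such that every $\mu\le\mu_0$ admits an unstable $\mu$-strongly monotone $A$ of the required structure with $\|A\|\le C_1\mu^{1/q}$. If $\ell^q\ge C_1^q\mu$, then $H:=A/\tau$ belongs to the class.

For $\mu>\mu_0$, Example 4.1(c) gives an unstable $A$ with $\|A\|\le\kappa_0\mu$ for a constant $\kappa_0$. Then $A/\tau$ belongs to all three classes when $\kappa\ge\kappa_0$. $\square$

## 5 Other samplings

### 5.1 Exchangeable samplings

Exchangeable samplings are called doubly uniform in [15]. For them the threshold applies to the conditional probability $\theta$.

**Theorem 5.1.** *Fix $m\ge12$ and an exchangeable sampling with $\mathbb P[2\le|S|\le m-2]>0$. For the operators of class $\mathcal Q$ with $m$ blocks, the convergence and divergence claims of Theorem 2.2, and Corollary 2.3, hold with $q=2$ if $\theta<1/2$ and $q=6$ if $\theta>1/2$. The constants depend on the sampling.*

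For instance, let $S$ be a uniformly random set of $k$ blocks, where $2\le k\le m-2$. The complexity is of the order $\kappa^2$ for $k<(m+1)/2$, and $\kappa^{6/5}$ for $k>(m+1)/2$.

*Proof.* The assumption gives $\chi>0$. Divergence therefore follows as above from Examples 4.1 and 4.3. Convergence for $q=2$ is Proposition 3.1. It remains to prove (7) with $q=6$ when $\theta>1/2$.

By Lemma 2.5, $M=I+\beta A+p^{-1}(1-\theta)[A]+Y+O(\ell^3)$, where $Y$ is a linear combination of the operators (4). We write

$$
A=(A+A^*)-A^*,\qquad[A]A=([A]A+A^*[A])-A^*[A],
$$

and collect the self-adjoint terms into $Z=I+O(\ell)$. This leaves

$$
M-Z=-\beta A^*+AX_1+A^*X_2+O(\ell^3),\qquad X_1,X_2=O(\ell).
$$

Let $E:=\mathbb E\langle Au^+,u^+\rangle$. By (1), $-\langle\bar d,Au\rangle=(p+O(\ell))\delta^2$. By (3), $Au=-(M+A)\bar d=O(\delta)$. Since $0\le A+A^*\le2\ell I$,

$$
\|(A+A^*)\bar u\|^2\le4\ell\langle A\bar u,\bar u\rangle\le4\ell E,
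$$

and so $\|A^*u\|\le C\delta+2\sqrt{\ell E}$. The last term of (2) therefore satisfies

$$
\langle(M-Z)\bar d,u\rangle\ge(\theta-p)\delta^2-C\ell(\delta^2+E)-C\ell^3\delta s .
$$

The right-hand side of (2) is thus at least

$$
(1-C\ell)E+(\theta-\tfrac12-C\ell)\delta^2-C\ell^3\delta s .
$$

As $E\ge\mu s^2$, Young's inequality gives (7). $\square$

### 5.2 Determinantal sampling

If the sampling may depend on $H$, the effective preconditioner can be made exactly the identity. The following law is a non-symmetric determinantal point process in the sense of [8]. We keep $\Pi_S=p^{-1}P_S$, although $p$ is now only a parameter.

**Theorem 5.2.** *On $\mathbb R^n$ with scalar blocks, let $H(u)=Bu+b$ be monotone with a root $\hat u$. For any $\tau>0$ and $p\in(0,1)$, put $A:=\tau B$, and draw $S$ with probability*

$$
p^{|S|}(1-p)^{n-|S|}\,\frac{\det(I+\Pi_SA)}{\det(I+A)} .
$$

*Then $\mathbb P[j\in S]\le p+\tau\|B\|$ for all $j$, the mean $\bar u$ equals the full proximal step $(I+\tau H)^{-1}(u)$, and*

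$$
\mathbb E\|u^+-\hat u\|^2\le\|u-\hat u\|^2-\Big(2-\frac1p\Big)\Big(\|u-\hat u\|^2-\|\bar u-\hat u\|^2\Big). \tag{12}
$$

*Equality holds if $B$ is skew.*

For $p>1/2$, each step thus makes a fixed fraction of the progress of the full proximal step, for every $\tau$. In the strongly monotone case, a small constant $\tau L$ gives the complexity $O(\kappa)$ while barely enlarging the expected size of $S$. For $p\le1/2$ and invertible skew $B$, the mean-square error never decreases.

*Proof.* The determinants are positive, since principal submatrices of $A$ are monotone. Let $\mathbb E_0$ denote expectation under independent sampling. The rows of $I+\Pi A$ are then independent, and minors are multilinear in the rows. Hence

$$
\mathbb E_0\det(I+\Pi A)=\det(I+A),\qquad\mathbb E_0\operatorname{adj}(I+\Pi A)=\operatorname{adj}(I+A).
$$

The first identity shows that we have a probability law. The second gives $\mathbb E[(I+\Pi A)^{-1}]=(I+A)^{-1}$, which is the claim on $\bar u$. The same argument with row $j$ fixed gives

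$$
\mathbb P[j\notin S]=(1-p)\big((I+A)^{-1}\big)_{jj}\ge(1-p)(1-\|A\|).
$$

Translate so that $\hat u=0$. Then $\bar d=-A\bar u$, and (1) yields

$$
p\delta^2=\|\bar d\|^2-\mathbb E\langle A\tilde u,\tilde u\rangle\le\|\bar d\|^2 .
$$

Consequently

$$
\mathbb E\|u^+\|^2=\|u\|^2+2\langle\bar d,u\rangle+\delta^2\le\|u\|^2-2\langle A\bar u,\bar u\rangle-(2-1/p)\|\bar d\|^2 .
$$

Now $\|u\|^2-\|\bar u\|^2=2\langle A\bar u,\bar u\rangle+\|\bar d\|^2$ and $2-1/p\le1$, so (12) follows. For skew $A$, all discarded terms vanish. $\square$

Theorem 5.2 is a structural statement. We do not claim that this law can be sampled more cheaply than the linear system can be solved.

## Conclusion

Random projections as step length operators destroy the unconditional stability of the proximal point method. What remains depends on whether a majority of the blocks moves together, and on the order to which the effective preconditioner is self-adjoint.

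Our results concern constant step lengths and mean-square convergence. Within this setting, we have not determined the exponent for $\mathcal G$ at $p=1/2$. Moreover, Examples 4.4 and 4.5 use two-dimensional blocks. For the non-smooth saddle-point problems of Example 2.1 with $p>1/2$, we therefore know only that the exponent lies between $6/5$ and $4/3$.
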